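\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Cg}{\mathcal{C}}
\newcommand{\xt}{\tilde{x}}
\newcommand{\zh}{\hat{z}}
\newcommand{\sign}{\operatorname{sign}}

\title{Parallel sums of Observability Grammians and sharp noise thresholds for Moving Horizon Estimation on long horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
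This paper studies how the noise tolerated by least-squares Moving Horizon Estimation (MHE) depends on the horizon $T$, when the model is imposed exactly and there is no arrival cost. We assume bounded derivatives and a uniform lower bound on the Observability Grammians of some fixed length. Let $\gamma$ be one plus the largest norm of the parallel sum of the past and future Grammians inside the window, and let $\ell$ be of order $\min(T,\gamma)$. The MHE cost has a unique, stable minimiser in a tube of fixed radius around the true state if the measurement noise is below $c(\gamma\ell)^{-1/2}$ and the process noise is below $c(\gamma\ell)^{-1}$. A planar system attains both thresholds up to constants. MHE is well posed uniformly in the horizon, under both noises, if and only if $\gamma$ is bounded. For periodic inputs on a torus, this holds for all initial conditions if and only if the period map is structurally stable.
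\end{abstract}

\section{Introduction}

Moving Horizon Estimation (MHE) fits a trajectory of a model to the measurements collected on a window of length $T$. Full Information Estimation (FIE) does the same with all past measurements. For nonlinear systems the fit is nonconvex, and its solution need not be unique. Flayac and Shames \cite{FS} introduced weakly regularly persistent input trajectories and related them to a lower bound on the Observability Grammian. They proved that such inputs give a locally unique and stable solution under small bounded noise, uniformly in the position of the window. Their horizon is fixed, and their bounds on the flow come from Gronwall's lemma and grow exponentially with it. We ask what happens when the horizon grows. Does the admissible noise level really tend to zero, and which quantity controls it?

Several neighbouring results are known. Shin and Zavala \cite{SZ} obtain horizon-independent sensitivity constants from uniform second order and constraint qualification conditions, which they derive from observability and controllability. They do not quantify the admissible perturbations. The turnpike analysis of \cite{SGM} treats the disturbances as decision variables, which they are not in \cite{FS}. When the model is imposed exactly, long windows create secondary minima for chaotic systems \cite{PVT}, whereas for the viscous Burgers equation they help uniqueness \cite{Cox}. The least-squares fit of an exact orbit is also used in noise reduction \cite{FaS}, where near tangencies of stable and unstable directions are a recognised obstacle \cite{RJ}. Its linearisation is analysed under uniform hyperbolicity in \cite{Wang}. Finally, for general constrained least squares, convexity of the Lagrangian gives uniqueness below a threshold governed by the smallest singular value of the constraints \cite{CAPT}. We are not aware of an earlier sharp threshold in terms of the horizon, or of a necessary and sufficient condition for horizon-independent well-posedness.

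Our answer uses the same Grammians as \cite{FS}, combined differently. Split the window at a time $s$, and let $\Cg_-(s)$ and $\Cg_+(s)$ be the Grammians of the data before and after $s$. At a fixed horizon one needs their \emph{sum} to be bounded \emph{below}. For all horizons at once, one also needs their \emph{parallel sum} to be bounded \emph{above}. The first contribution is a noise threshold in terms of this parallel sum, with constants that depend neither on the horizon nor on the dimension (Theorem \ref{th:main}). The second is the characterisation of well-posedness uniformly in the horizon, under process and measurement noise, together with a test at a single horizon (Theorem \ref{th:uniform}). The third is the worst-case optimality of the thresholds (Theorem \ref{th:ext} and Proposition \ref{prop:planar}). In particular, uniqueness can be lost at exponentially small noise although the whole state is measured. This cannot happen for FIE under measurement noise along a persistent Lyapunov regular trajectory, however large its Lyapunov exponents are (Proposition \ref{prop:growth}).

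Section \ref{sec:setup} introduces the parallel sum, Section \ref{sec:main} states the results, and Section \ref{sec:ex} treats two examples. The longer proofs are in the appendices.

\section{Observability Grammians of past and future data}\label{sec:setup}

\subsection{Setup}

We consider the system
\begin{equation}\label{eq:sys}
\dot x=f(x,u),\qquad y=h(x,u),
\end{equation}
where $x\in\R^n$ and $u:\R^+\to U$ is a fixed piecewise continuous input trajectory. We write $f(z)$ and $h(z)$ for $f(z(s),u(s))$ and $h(z(s),u(s))$. The Euclidean norm is denoted by $|\cdot|$ and the $L_q$ norm by $\|\cdot\|_q$.

\begin{hypothesis}\label{hyp}
The maps $f$ and $h$ are twice continuously differentiable. Their first and second differentials with respect to $x$ are bounded by some $M\ge1$ on $\R^n\times U$.
\end{hypothesis}

Hypothesis \ref{hyp} is assumed throughout. For statements about curves that stay near the true state, it is enough that the bounds hold near that state, since $f$ and $h$ can be modified elsewhere. This covers a compact $U$ and a bounded true state.

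Let $I=[a,b]=[t-T,t]$ be a window. A \emph{path} is a Lipschitz curve $\xt:I\to\R^n$, and its \emph{defect} is $w=\dot\xt-f(\xt)$. A \emph{trajectory} is a path with zero defect. The true state is a path $\xt$, its defect is the process noise, and the data are $y=h(\xt)+v$ with $v\in L_\infty$. The perturbed MHE problem of \cite{FS} is
\begin{equation}\label{pb}\tag{PMHE}
\inf\ J(z):=\int_I|h(z)-y|^2\,\dd s\qquad\text{over trajectories }z.
\end{equation}
Trajectories are parametrised by $\xi=z(a)$. Local solutions and \emph{critical} trajectories are understood with respect to $\xi$. FIE is the case $a=0$.

Along $\xt$, set $A=\dd_xf(\xt)$ and $H=\dd_xh(\xt)$, and let $\Phi$ be the transition matrix of $A$.

\begin{definition}[Persistent path]
A path on $I$ is \emph{$(T_0,\mu)$-persistent} if $T\ge T_0$ and, whenever $[\sigma,\sigma+T_0]\subset I$,
\[
\int_\sigma^{\sigma+T_0}\Phi(s,\sigma)^TH(s)^TH(s)\Phi(s,\sigma)\,\dd s\succeq\mu I_n .
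\]
\end{definition}

For a reference trajectory, under the smoothness and boundedness assumptions of \cite[Section 4]{FS}, this bound characterises weakly regularly persistent inputs whose $\mathcal K$-function has finite sensitivity. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $(M,T_0,\mu)$. They may change from line to line.

\subsection{The parallel sum}

\begin{definition}[Parallel Grammian]\label{def:gamma}
Let $\xt$ be $(T_0,\mu)$-persistent on $I$. For $s\in I$, let $\Cg_-(s)$ and $\Cg_+(s)$ be the integrals of $\Phi(\sigma,s)^TH(\sigma)^TH(\sigma)\Phi(\sigma,s)$ over $\sigma\in[a,s]$ and $\sigma\in[s,b]$. We set
\[
P(s)=\Cg_-(s)\big(\Cg_-(s)+\Cg_+(s)\big)^{-1}\Cg_+(s),\qquad
\gamma=1+\max_{s\in I}\|P(s)\|,\qquad \ell=\min(T,T_0\gamma).
\]
\end{definition}

The matrix $P$ is the parallel sum of Anderson and Duffin \cite{AD}. If both Grammians are invertible, then $P^{-1}=\Cg_-^{-1}+\Cg_+^{-1}$ is the sum of the forward and backward covariances of the two-filter smoother \cite{FP}. Thus $\gamma$ is large when past and future data \emph{each} determine the same linear functional of the state very accurately.

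A \emph{broken solution} at $s$ with jump $\psi\in\R^n$ is a function $\zeta$ that solves $\dot\zeta=A\zeta$ on $[a,s)$ and on $(s,b]$, with $\zeta(s^+)-\zeta(s^-)=\psi$. Minimising over $\zeta(s^-)$ gives
\begin{equation}\label{eq:var}
\psi^TP(s)\psi=\min\{\|H\zeta\|_2^2:\ \zeta\text{ is a broken solution at $s$ with jump }\psi\}.
\end{equation}

We write $\D p=\dot p+A^Tp$ for the adjoint operator. Let $\beta=\beta(I,\xt)$ be the best constant in
\[
\|p\|_\infty\le\beta\,\|\D p\|_2,\qquad p\in H^1_0(I,\R^n).
\]
It does not involve $h$. Extension by zero shows that it is nondecreasing in $I$. Finally, $\|g\|_{q,L}$ denotes the supremum of the $L_q$ norms of $g$ over the subintervals of $I$ of length at most $L$.

\begin{lemma}\label{lem:adj}
Along a $(T_0,\mu)$-persistent path, $c\gamma\le1+\beta^2\le C\gamma$. Moreover,
\begin{equation}\label{eq:adj}
\|p\|_\infty\le C\sqrt\gamma\,\|\D p\|_{2,\ell}\qquad\text{for every }p\in H^1_0(I,\R^n).
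\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{app:adj}.
\end{proof}

Hence, once persistence holds, changing the sensor changes $\gamma$ only by a factor independent of $T$.

\section{Stability of solutions of MHE problems on long horizons}\label{sec:main}

\subsection{Noise thresholds}

For unstable dynamics, a small ball of initial states contains trajectories that separate during a long window. We therefore measure errors along the whole window.

\begin{theorem}\label{th:main}
There exist $R,c,C>0$, depending only on $(M,T_0,\mu)$, with the following property. Let $\xt$ be a $(T_0,\mu)$-persistent path with defect $w$, let $v\in L_\infty$, and suppose that
\begin{equation}\label{eq:small}
\varepsilon:=\|v\|_{2,\ell}+\sqrt\gamma\,\|w\|_{1,\ell}\le c/\sqrt\gamma .
\end{equation}
Then \eqref{pb} has a local solution $z^*$ such that:
\begin{enumerate}[label=(\alph*)]
\item $\|z^*-\xt\|_\infty+\|z^*-\xt\|_{2,\ell}\le C\varepsilon<R$;
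\item $J(z)\ge J(z^*)+c\|z-z^*\|_2^2$ for every trajectory $z$ with $\|z-\xt\|_\infty\le R$;
\item every critical trajectory $z$ with $\|z-\xt\|_{2,\ell}\le c/\sqrt\gamma$ equals $z^*$;
\item $z^*$ is the unique global solution if, in addition, any two trajectories satisfy
\[
\int_\sigma^{\sigma+T_0}|h(\zh)-h(z)|^2\,\dd s\ge\mu|\zh(\sigma)-z(\sigma)|^2\quad\text{whenever }[\sigma,\sigma+T_0]\subset I .
\]
\end{enumerate}
In particular, \eqref{eq:small} holds if
\begin{equation}\label{eq:sup}
\sqrt{\gamma\ell}\,\|v\|_\infty+\gamma\ell\,\|w\|_\infty\le c .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

The assumption in (d) is regular persistence in the sense of \cite{FS}, with a quadratic $\mathcal K$-function.

\begin{remark}
As in \cite{CAPT}, uniqueness comes from the smallness of the Lagrange multiplier. The improvement lies in estimating it pointwise, and only from the residual on a time span of order $\ell$. For example, if $A=0$ along $\xt$, the smallest singular value of $\D$ is $\pi/T$. A bound through this singular value asks for $\|v\|_\infty\lesssim T^{-3/2}$, whereas \eqref{eq:sup} asks for $\|v\|_\infty\lesssim T^{-1}$.
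\end{remark}

\subsection{Characterisation of well-posedness uniformly in the horizon}

In this subsection and the next, $x$ is a trajectory on $\R^+$ that is $(T_0,\mu)$-persistent on every window of length at least $T_0$. We denote by $\gamma(T)$ and $\beta(T)$ the suprema of $\gamma$ and $\beta$ along $x$ over all windows of length $T$. We set $\|\eta\|=\max(\|v\|_\infty,\|w\|_\infty)$.

\begin{definition}[Horizon-uniform well-posedness]\label{def:hu}
MHE is \emph{horizon-uniformly well posed along $x$} if there exist $\rho,\nu,K>0$ with the following property. On any window of length $T\ge T_0$, for any path with $\|\xt-x\|_\infty\le\rho$ and any $v$ such that $\|\eta\|\le\nu$, Problem \eqref{pb} has exactly one local solution $z^*$ with $\|z^*-\xt\|_\infty\le\rho$, and $\|z^*-\xt\|_\infty\le K\|\eta\|$.
\end{definition}

\begin{theorem}\label{th:uniform}
The following statements are equivalent:
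\begin{enumerate}[label=(\alph*)]
\item MHE is horizon-uniformly well posed along $x$;
\item $\sup_{T\ge T_0}\gamma(T)<\infty$;
\item $\beta(T_1)^2<T_1/4$ for some $T_1\ge T_0$;
\item there exist $T_1\ge T_0$ and $0<K_1<T_1/4$ such that, on every window of length $T_1$, every path that starts on $x$ and has a sufficiently small defect $w$ lies within $K_1\|w\|_\infty$ of some trajectory.
\end{enumerate}
If they fail, then $\gamma(T)\ge cT$ for every $T\ge T_0$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:uniform}.
\end{proof}

Thus either least squares has a gain that is bounded over all horizons, or, for every $T\ge T_0$, no estimator that returns a trajectory has a process noise gain below $T/4$ on all windows of length $T$.

\begin{remark}
Conditions (b)--(d) belong to the theory of bounded solutions of linear equations, which goes back to Pliss \cite{Pliss}. That sublinear growth on finite intervals improves to boundedness is proved, in discrete time, by Tikhomirov \cite{Tik}. The main new point of Theorem \ref{th:uniform} is their equivalence with (a), which includes uniqueness for the nonlinear problem.
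\end{remark}

The stability theorem of \cite{FS} for weakly regularly persistent inputs assumes that the differential of the perturbed state with respect to $w$ is bounded, uniformly in time and in small $w$. That assumption already removes the dependence on the horizon.

\begin{corollary}
Under this assumption, MHE is horizon-uniformly well posed along $x$.
\end{corollary}
\begin{proof}
By the Mean Value Theorem, $\|\xt-x\|_\infty\le K_1\|w\|_\infty$ for small $w$ and some $K_1$. Taking $w$ supported in a window of length $T_1>4K_1$ gives (d), with $x$ as the nearby trajectory.
\end{proof}

Stability of the dynamics is far from necessary, as the next result shows.

\begin{corollary}\label{cor:ss}
Suppose that $f$ and $h$ are $\mathbb Z^n$-periodic in $x$, that $u$ is $1$-periodic, and that every trajectory is $(T_0,\mu)$-persistent on every window of length at least $T_0$. Then the property of Definition \ref{def:hu} holds without the restriction $\|\xt-x\|_\infty\le\rho$ if and only if the time-one map of $\R^n/\mathbb Z^n$ is structurally stable.
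\end{corollary}
\begin{proof}
See Appendix \ref{app:uniform}.
\end{proof}

\subsection{Growth of the parallel Grammian}

We recall a form of Lyapunov regularity \cite{BP}. The equation $\dot\zeta=A\zeta$ is \emph{regular} if it has a fundamental matrix whose columns $\zeta_i$ have Lyapunov exponents $\lambda_i$, while the rows $q_i$ of its inverse have exponents $-\lambda_i$. By Oseledets' theorem, this holds almost surely if $A$ is a bounded stationary process.

\begin{proposition}\label{prop:growth}
Let $A$ be the linearisation along $x$.
\begin{enumerate}[label=(\alph*)]
\item Suppose that $A$ is periodic. If no Floquet multiplier has modulus one, then $\gamma(T)$ is bounded. Otherwise $\gamma(T)$ lies between two positive multiples of $T^{2k-1}$, where $k$ is the size of the largest Jordan block of such a multiplier.
\item If $A$ is regular, then $\gamma$ on the window $[0,T]$ is $\exp(o(T))$.
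\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix \ref{app:growth}.
\end{proof}

For $\xt=x$, Theorem \ref{th:main} therefore allows measurement noise of order $T^{-k}$ in case (a). In case (b), FIE tolerates measurement noise $\exp(-\delta T)$ for every $\delta>0$ and all large $T$.

\subsection{Optimality under measurement noise alone}

When $w=0$, a particular system may tolerate more noise than Theorem \ref{th:main} predicts. For instance, $J$ is strictly convex for a persistent linear system, whatever $\gamma$ is. However, for noise measured in $L_2$, the threshold $\gamma^{-1/2}$ is attained by \emph{every} system with large $\gamma$, once a single measured scalar state is added.

\begin{theorem}\label{th:ext}
There exist $\gamma_0,C>0$, depending only on $(M,T_0,\mu)$, with the following property. Let $x$ be a $(T_0,\mu)$-persistent trajectory on $I$ with $\gamma\ge\gamma_0$. There are piecewise constant inputs $u_1,u_2$, with $|u_1|\le1$ and $|u_2|\le C$, such that the system
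\begin{equation}\label{eq:ext}
\dot\theta=u_1\theta,\qquad\dot z=f(z,u)+\theta^2u_2,\qquad y=(\theta,h(z,u))
\end{equation}
has the following properties along $(0,x)$.
\begin{enumerate}[label=(\alph*)]
\item It is $(T_0,\min(\mu,T_0\exp(-2T_0)))$-persistent and has the same $\gamma$.
\item For $w=0$ and some $v$ with $\|v\|_2+\|v\|_\infty\le C/\sqrt\gamma$, Problem \eqref{pb} has two distinct local solutions of equal cost, both uniformly within $C/\sqrt\gamma$ of $(0,x)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:ext}.
\end{proof}

\section{Two examples}\label{sec:ex}

\subsection{Bearing-only localisation}

The example of \cite[Section 5]{FS} is $\dot x=u$ in $\R^2$, with the direction of a beacon as output. Here $A=0$. For $p\in H_0^1(I)$,
\[
|p(s)|^2\le\frac{(s-a)(b-s)}{T}\|\dot p\|_2^2,
\]
with equality for a tent function. Hence $\beta(T)^2=T/4$, and the system lies exactly on the boundary of test (c) of Theorem \ref{th:uniform}. That test therefore cannot be relaxed, and no persistent input makes this system horizon-uniformly well posed.

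Circular trajectories around the beacon are persistent \cite{FS}, and by continuity so are all paths close enough to them. Along these paths $\gamma$ and $\ell$ are of order $T$. Theorem \ref{th:main} thus applies for $\|v\|_\infty\le c/T$ and $\|w\|_\infty\le c/T^2$. This covers process noise, although the system does not satisfy the process noise assumption of \cite{FS}.

\subsection{A planar system attaining both thresholds}

Consider the fully measured system
\begin{equation}\label{eq:planar}
\dot x_1=u_1x_1,\qquad\dot x_2=u_2x_2+x_1^2,\qquad y=x,\qquad|u_1|,|u_2|\le1 .
\end{equation}
Along any path with $\xt_1=0$ one has $A=\operatorname{diag}(u_1,u_2)$. Such a path is $(1,1/3)$-persistent, and the bounds of Hypothesis \ref{hyp} hold near it with an absolute constant.

\begin{proposition}\label{prop:planar}
There is an absolute constant $C$ with the following property. Let $T\ge8$ and $1\le\Gamma\le\exp(T/2)$. There is an input on a window of length $T$ such that $\Gamma/2\le\gamma\le4\Gamma$ along every path with $\xt_1=0$. For this input, \eqref{pb} has two distinct global solutions in each of the following cases:
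\begin{enumerate}[label=(\alph*)]
\item for $\xt=0$ and some $v$ with $\|v\|_\infty\le C/\sqrt{\gamma\ell}$;
\item for $v=0$ and some path with $\xt_1=0$ and $\|w\|_\infty\le C/(\gamma\ell)$.
\end{enumerate}
Both solutions are uniformly within $C/\sqrt{\gamma\ell}$ of $\xt$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:planar}.
\end{proof}

Both terms of \eqref{eq:sup} are therefore optimal up to constants, from bounded to exponentially large $\gamma$. For $\Gamma=\exp(T/2)$, uniqueness is lost under measurement noise of size at most $C\exp(-T/4)$.

\section*{Conclusion}

Persistence makes an MHE problem well posed at a given horizon, and the parallel sum of the past and future Grammians governs how far that horizon can be extended. The resulting noise thresholds are optimal in the worst case. Boundedness of the parallel sum is necessary and sufficient for horizon-uniform well-posedness under process and measurement noise. We have not characterised the individual systems that are horizon-uniformly well posed under measurement noise alone, and we have not considered arrival costs.

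\appendix

\section{Proof of Lemma \ref{lem:adj}}\label{app:adj}

We repeatedly use that an interval of length at least $T_0$ is covered by subintervals of length $T_0$, with almost every point in at most two of them.

\begin{lemma}\label{lem:obs}
Let $\xt$ be $(T_0,\mu)$-persistent on $I$, and let $S\subset I$ be an interval of length at least $T_0$. All norms below are taken on $S$.
\begin{enumerate}[label=(\roman*)]
\item If $\dot d=Ad+g_1+g_2$, then $\|d\|_\infty+\|d\|_2\le C(\|Hd\|_2+\|g_1\|_1+\|g_2\|_2)$.
\item There is $R\in(0,1]$, depending only on $(M,T_0,\mu)$, with the following property. If the paths $z,\zh$ stay within $R$ of $\xt$, and $d=\zh-z$ satisfies $\dot d=f(\zh)-f(z)+g$, then
\[
\|d\|_\infty+\|d\|_2\le C(\|h(\zh)-h(z)\|_2+\|g\|_1).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
On $S'=[\sigma,\sigma+T_0]$, the function $d$ differs from $\Phi(\cdot,\sigma)d(\sigma)$ by at most $\exp(MT_0)\|g_1+g_2\|_{L_1(S')}$. Persistence then gives
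\[
\|d\|_{L_\infty(S')}\le C\big(\|Hd\|_{L_2(S')}+\|g_1\|_{L_1(S')}+\|g_2\|_{L_2(S')}\big).
\]
Squaring and summing over a cover proves (i). In (ii), both $|f(\zh)-f(z)-Ad|$ and $|h(\zh)-h(z)-Hd|$ are at most $MR|d|$. Apply (i) and absorb these terms by taking $R$ small.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:adj}]
If $p\in H^1_0(I)$ and $\zeta$ is a broken solution at $s$ with jump $\psi$, integration by parts gives
\begin{equation}\label{eq:pair}
\int_I\D p\cdot\zeta=-p(s)\cdot\psi .
\end{equation}
For $|\psi|=1$ there is such a $\zeta$ with $\|\zeta\|_2\le C\sqrt\gamma$. Indeed, if $s$ is within $T_0$ of an endpoint, take $\zeta=0$ on the other side of $s$. Otherwise take the minimiser in \eqref{eq:var} and apply Lemma \ref{lem:obs}(i) on both sides. Hence $\beta\le C\sqrt\gamma$.

Conversely, let $\zeta$ be the minimiser in \eqref{eq:var}, and let $q$ solve $\D q=-H^TH\zeta$ with $q(b)=0$. For each solution $d$ of $\dot d=Ad$ on $I$, optimality gives $q(a)\cdot d(a)=\int_IH\zeta\cdot Hd=0$. Together with \eqref{eq:pair}, this shows that
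\begin{equation}\label{eq:q}
q\in H^1_0(I),\qquad\D q=-H^TH\zeta,\qquad q(s)\cdot\psi=\|H\zeta\|_2^2=\psi^TP(s)\psi .
\end{equation}
Thus $\|H\zeta\|_2^2\le\beta M\|H\zeta\|_2$, and $\|P(s)\|\le M^2\beta^2$.

If $\ell=T$, then \eqref{eq:adj} is already proved. Otherwise, let $|p|$ be maximal at $s$, and set $\chi(\sigma)=(1-|\sigma-s|/\lambda)_+$ with $\lambda=8\beta^2$. Applying the definition of $\beta$ to $\chi p$ gives
\[
\|p\|_\infty\le\beta\|\chi\D p\|_2+\beta\sqrt{2/\lambda}\,\|p\|_\infty=\beta\|\chi\D p\|_2+\tfrac12\|p\|_\infty .
\]
Since $\lambda\le C\gamma\le C\ell$, we have $\|\chi\D p\|_2\le C\|\D p\|_{2,\ell}$, and \eqref{eq:adj} follows.
\end{proof}

\section{Proof of Theorem \ref{th:main}}\label{app:main}

The arguments of this appendix, and of the previous one, only require measurable dependence of $f$ on time.

For a trajectory $z$, set $r=h(z)-y$, $A_z=\dd_xf(z)$ and $H_z=\dd_xh(z)$. Its \emph{multiplier} $p$ is defined by
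\[
\dot p=-A_z^Tp-H_z^Tr,\qquad p(b)=0 .
\]
The gradient of $J$ with respect to $\xi$ is $2p(a)$, so $z$ is critical if and only if $p\in H^1_0(I)$. Suppose that it is. Let $\zh$ be any path, with defect $g$, and set $d=\zh-z$. Integrating $(p\cdot d)'$ over $I$ gives
\[
\int_Ir\cdot H_zd=\int_Ip\cdot\big(f(\zh)-f(z)-A_zd+g\big).
\]
Expanding the square in $J$ and using Taylor's formula, we obtain
\begin{equation}\label{eq:lag}
\Big|J(\zh)-J(z)-\|h(\zh)-h(z)\|_2^2-2\int_Ip\cdot g\Big|\le M\int_I(|p|+|r|)\,|d|^2 .
\end{equation}

\begin{lemma}\label{lem:apriori}
There exist $c_1>0$ and $C_1\ge1$, depending only on $(M,T_0,\mu)$, with the following property. Let $z$ be critical and set $E=\|z-\xt\|_{2,\ell}$. If $E\le c_1/\sqrt\gamma$ and $\varepsilon\le c_1/\sqrt\gamma$, then:
\begin{enumerate}[label=(\roman*)]
\item $\|z-\xt\|_\infty<R$, and $z$ has properties (b) and (d) of Theorem \ref{th:main};
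\item $E+\|z-\xt\|_\infty\le C_1\varepsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}
The constants $C$ in this proof do not depend on $c_1$, which is taken small.

\emph{Step 1: the multiplier is small.} Set $e=z-\xt$. Since $|\dot e|\le M|e|+|w|$ and $\ell\ge T_0$, Gronwall's lemma on intervals of length $T_0$ gives
\begin{equation}\label{eq:esup}
\|e\|_\infty\le C(E+\varepsilon)\le Cc_1<R .
\end{equation}
Moreover, $\|r\|_{2,\ell}\le ME+\varepsilon$ and $\D p=(A-A_z)^Tp-H_z^Tr$. By \eqref{eq:adj},
\[
\|p\|_\infty\le C\sqrt\gamma\,\big(E\|p\|_\infty+E+\varepsilon\big).
\]
As $\sqrt\gamma E\le c_1$, the first term can be absorbed, and
\begin{equation}\label{eq:psup}
\|p\|_\infty\le C\sqrt\gamma\,(E+\varepsilon)\le Cc_1 .
\end{equation}

\emph{Step 2: quadratic growth.} Let $\zh$ be a trajectory and $d=\zh-z$. Since $|\dot d|\le M|d|$, we have $\|d\|_{L_\infty(S')}\le C\|d\|_{L_2(S')}$ on every interval $S'$ of length $T_0$. Summing over a cover gives $\int_I|r||d|^2\le C\|r\|_{2,\ell}\|d\|_2^2$. Hence \eqref{eq:lag} and \eqref{eq:psup} yield
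\[
J(\zh)-J(z)\ge\|h(\zh)-h(z)\|_2^2-Cc_1\|d\|_2^2 .
\]
If $\|\zh-\xt\|_\infty\le R$, then $\|d\|_2\le C\|h(\zh)-h(z)\|_2$ by Lemma \ref{lem:obs}(ii). Under the assumption of (d), the same inequality holds for every trajectory $\zh$, by summation over a cover. This proves (i) for small $c_1$.

\emph{Step 3: a local energy estimate.} Set $k=h(z)-h(\xt)=r+v$. We have
\[
(p\cdot e)'=-r\cdot H_ze+p\cdot\big(f(z)-f(\xt)-A_ze\big)-p\cdot w .
\]
Also $|k-H_ze|\le M|e|^2/2$ and $2r\cdot k\ge|k|^2-|v|^2$. Therefore
\begin{equation}\label{eq:energy}
|k|^2\le|v|^2-2(p\cdot e)'+M(|p|+|r|)|e|^2+2|p||w| .
\end{equation}
Fix an integer $N\ge1$, and set $L=N\ell$ and $F=\|e\|_{2,L}\ge E$. Choose an interval $S\subset I$ of length $\min(L,T)$ with $\|e\|_{L_2(S)}=F$, and set $\chi(s)=(1-\operatorname{dist}(s,S)/L)_+$. We multiply \eqref{eq:energy} by $\chi$ and integrate over $I$.

Since $p$ vanishes at $a$ and $b$, we have $-\int_I\chi(p\cdot e)'=\int_I\dot\chi\,p\cdot e$. If $\ell=T$, then $\chi=1$ on $I$ and this term is zero. Otherwise $L=NT_0\gamma$, and \eqref{eq:psup} gives
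\[
\Big|\int_I\dot\chi\,p\cdot e\Big|\le\frac{2\|p\|_\infty F}{\sqrt L}\le\frac{C}{\sqrt N}(F+\varepsilon)F .
\]
The support of $\chi$ is covered by three intervals of length $L$, and $\|r\|_{2,L}\le MF+\sqrt N\varepsilon$. By \eqref{eq:esup} and \eqref{eq:psup}, the other terms satisfy
\begin{gather*}
\int_I\chi|v|^2\le3N\varepsilon^2,\qquad\int_I\chi|p||w|\le CN(F+\varepsilon)\varepsilon,\\
\int_I\chi(|p|+|r|)|e|^2\le Cc_1\big(F+\sqrt N\varepsilon\big)F .
\end{gather*}
Finally, Lemma \ref{lem:obs}(ii) on $S$ gives $F^2\le C(\|k\|_{L_2(S)}^2+N^2\varepsilon^2)$. Altogether,
\[
F^2\le C\big(N^{-1/2}+c_1\big)F^2+CN^2\varepsilon(F+\varepsilon),
\]
with $C$ independent of $N$. Choose $N$ large and $c_1$ small, so that the first coefficient is at most $1/2$. Then $E\le F\le C\varepsilon$, and \eqref{eq:esup} completes the proof of (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
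Take $c\le c_1/(2C_1)$, and small enough that $C_1c<R$. For $\tau\in[0,1]$, consider the problem with vector field $f+(1-\tau)w(s)$ and data $h(\xt)+\tau v$. The path $\xt$ has defect $\tau w$ for this vector field, and $A$, $H$, $\gamma$, $\ell$ are unchanged. So Lemma \ref{lem:apriori} applies to all these problems, with the same constants.

Let $\Sigma$ be the set of those $\tau$ for which there is a critical trajectory with $E\le C_1\varepsilon$. It contains $0$, where $z=\xt$ has zero cost. It is closed, because the initial values of such trajectories are bounded, and trajectories and multipliers depend continuously on $(\tau,\xi)$.

It is also open in $[0,1]$. If $\tau\in\Sigma$, the corresponding trajectory has $E\le c_1/(2\sqrt\gamma)$, so it is a strict local solution by Lemma \ref{lem:apriori}(i). For $\tau'$ close to $\tau$, continuity of the cost provides a local solution close to it, with $E<c_1/\sqrt\gamma$. Lemma \ref{lem:apriori}(ii) improves this to $E\le C_1\varepsilon$.

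Hence $1\in\Sigma$, which gives $z^*$. Properties (a), (b) and (d) follow from Lemma \ref{lem:apriori}. By the same lemma, any trajectory as in (c) is the unique minimiser of $J$ in the tube of radius $R$, so it equals $z^*$.
\end{proof}

\section{Proofs of Theorem \ref{th:uniform} and Corollary \ref{cor:ss}}\label{app:uniform}

\begin{lemma}\label{lem:robust}
Let $T_1\ge T_0$ and $0<\beta_1<\sqrt{T_1}/2$. There exist $\delta,\beta_2>0$, depending only on $(M,T_0,\mu,T_1,\beta_1)$, with the following property. Let $\xt$ be a path on a window $I$ of length at least $T_0$. Suppose that every interval $S\subset I$ of length at most $T_1$ carries a trajectory $x_S$ within $\delta$ of $\xt$, with $\beta(S,x_S)\le\beta_1$, which is $(T_0,\mu)$-persistent if $S$ has length $T_0$. Then $\xt$ is $(T_0,\mu/4)$-persistent and $\beta(I,\xt)\le\beta_2$.
\end{lemma}
\begin{proof}
On $S$, the matrices $A$ and $H$ along $\xt$ and along $x_S$ differ by at most $M\delta$. On intervals of length $T_0$, the products $H\Phi$ therefore differ by at most $C\delta$. This gives persistence for small $\delta$.

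Let $p\in H^1_0(I)$. Let $\chi$ be the tent function of height $1$ and half-width $T_1/2$ centred at a maximum point of $|p|$, and set $S=I\cap\operatorname{supp}\chi$. Then $\chi p\in H^1_0(S)$, so
\[
\|p\|_\infty\le\beta_1\|\D p\|_2+\beta_1\big(2/\sqrt{T_1}+M\delta\sqrt{T_1}\big)\|p\|_\infty .
\]
The last coefficient is less than $1$ for small $\delta$.
\end{proof}

\begin{lemma}\label{lem:shadow}
If (d) of Theorem \ref{th:uniform} holds, then $\beta$ is bounded along $x$, on all windows, by a constant that depends only on $(M,T_1,K_1)$.
\end{lemma}
\begin{proof}
Fix a window $S$ of length $T_1$ and $w\in L_\infty(S)$. For small $\tau>0$, let $\xt_\tau$ be the path with defect $\tau w$ that starts on $x$, and let $z_\tau$ be the trajectory given by (d). Both are within $O(\tau)$ of $x$. Thus $d_\tau=(\xt_\tau-z_\tau)/\tau$ satisfies
\[
\|d_\tau\|_\infty\le K_1\|w\|_\infty,\qquad\dot d_\tau=Ad_\tau+w+O(\tau).
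\]
For $p\in H^1_0(S)$, it follows that $\int p\cdot w=-\int\D p\cdot d_\tau+O(\tau)$. Letting $\tau\to0$ and maximising over $w$ gives $\|p\|_1\le K_1\|\D p\|_1$.

Now let $I$ be any window, and extend $p\in H^1_0(I)$ by zero. The tent functions $\chi_j$ of half-width $T_1/2$, centred at the points $jT_1/2$, satisfy $\sum_j\chi_j=1$ and $\sum_j|\dot\chi_j|=4/T_1$. Applying the previous inequality to each $\chi_jp$ and summing gives
\[
\|p\|_1\le K_2\|\D p\|_1,\qquad K_2=\frac{K_1}{1-4K_1/T_1}.
\]
Fix $s\in I$ and apply this to $\omega p$, where $\omega(\sigma)=\exp(-|\sigma-s|/(2K_2))$. We obtain $\|\omega p\|_1\le2K_2\|\omega\D p\|_1$. Consequently,
\[
|p(s)|\le\|(\omega p)'\|_1\le(2+2MK_2)\|\omega\D p\|_1\le(2+2MK_2)\sqrt{2K_2}\,\|\D p\|_2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:uniform}]
(a)$\Rightarrow$(d): Take $K_1=K$, $T_1>\max(4K,T_0)$ and $v=0$. A path that starts on $x$ and has a small enough defect stays within $\rho$ of $x$ on the window, so $z^*$ is the required trajectory.

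(d)$\Rightarrow$(b): This follows from Lemmas \ref{lem:shadow} and \ref{lem:adj}.

(b)$\Rightarrow$(c): By Lemma \ref{lem:adj}, $\beta(T)$ is bounded. Take $T_1$ large.

(c)$\Rightarrow$(a): Apply Lemma \ref{lem:robust} with $x_S=x$ and $\beta_1=\beta(T_1)$. Every path within $\delta$ of $x$, on any window, is then $(T_0,\mu/4)$-persistent. By Lemma \ref{lem:adj}, it has $\gamma\le\gamma_2$ and $\ell\le T_0\gamma_2$ for a fixed $\gamma_2$. Use Theorem \ref{th:main} with $\mu/4$. Part (a) gives $\|z^*-\xt\|_\infty\le K\|\eta\|$ for small $\|\eta\|$. Choose $\rho\le\delta$ with $\sqrt{T_0\gamma_2}\,\rho\le c/\sqrt{\gamma_2}$. Part (c) then excludes any other local solution within $\rho$ of $\xt$. Finally, choose $\nu\le\rho/K$ small enough for \eqref{eq:sup}.

If (c) fails, then $\beta(T)^2\ge T/4$ for all $T\ge T_0$, and Lemma \ref{lem:adj} gives $\gamma(T)\ge cT$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ss}]
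Let $G$ be the time-one map. We use Theorem 1 of Pilyugin and Tikhomirov \cite{PT}: a $C^1$ diffeomorphism of a closed manifold is structurally stable if and only if it has Lipschitz shadowing. This means that there are $L,d_0>0$ such that, for $d\le d_0$, every two-sided $d$-pseudo-orbit lies within $Ld$ of an orbit.

Suppose that $G$ is structurally stable. Extend a path with defect $w$ to $\R$ by trajectories. Its values at integer times form an $\exp(M)\|w\|_\infty$-pseudo-orbit. By shadowing and Gronwall's lemma, a path with small defect is within $K_1\|w\|_\infty$ of a trajectory on the torus, and hence of a lift of it. Here $K_1$ is independent of the path and of the window. So (d) holds along every trajectory with the same constants, and Lemma \ref{lem:shadow} gives a common bound $\beta_1$.

Take $T_1>\max(4\beta_1^2,T_0)$. Any path with small enough defect satisfies the assumptions of Lemma \ref{lem:robust}, with $x_S$ the trajectory through $\xt(\min S)$. We conclude as in (c)$\Rightarrow$(a).

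Conversely, suppose that the property holds. Lift a finite $d$-pseudo-orbit $x_0,\dots,x_N$, with $N\ge T_0$, to $\R^n$ so that $|x_{j+1}-G(x_j)|\le d$. Let $z_j$ be the trajectory with $z_j(j)=x_j$, and set
\[
\xt(s)=z_j(s)+(s-j)\big(x_{j+1}-G(x_j)\big),\qquad s\in[j,j+1].
\]
This path has defect at most $(1+M)d$. For small $d$ and $v=0$, the solution $z^*$ shadows it within $K(1+M)d$, independently of $N$. Compactness of the torus extends this to two-sided pseudo-orbits.
\end{proof}

\section{Proof of Proposition \ref{prop:growth}}\label{app:growth}

The constants in this proof depend on the system.

(a) By Lemma \ref{lem:adj}, it suffices to estimate $\beta$. Complexification and a Floquet change of variables alter $\beta$ by bounded factors. We may thus assume that $\D p=\dot p+Bp$, with $B$ constant and in Jordan form, and treat the blocks separately.

If the eigenvalue of a block has nonzero real part, integration from the appropriate endpoint shows that $\beta$ is bounded. If it is imaginary, multiplying $p$ by a function of modulus one makes the block nilpotent. Let $j$ be its size. Integration from $a$ gives $\beta\le CT^{j-1/2}$. For the reverse inequality, take a fixed nonzero smooth $\varphi_0$ supported in $(0,1)$, and set
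\[
\varphi(s)=\varphi_0\big((s-a)/T\big),\qquad p=\big(\varphi,-\dot\varphi,\dots,(-1)^{j-1}\varphi^{(j-1)}\big).
\]
The only nonzero component of $\D p$ is $\pm\varphi^{(j)}$. Its $L_2$ norm is a constant multiple of $T^{1/2-j}$, while $\|p\|_\infty\ge\|\varphi_0\|_\infty$. Hence $\beta\ge cT^{j-1/2}$.

(b) For $\delta>0$, we have $|\zeta_i(s)|\le C_\delta\exp((\lambda_i+\delta)s)$ and $|q_i(s)|\le C_\delta\exp((-\lambda_i+\delta)s)$. Given $s\in[0,T]$ and $|\psi|=1$, set
\[
\zeta(\sigma)=\sum_{\lambda_i\le0}(q_i(s)\cdot\psi)\,\zeta_i(\sigma)\quad(\sigma>s),\qquad
\zeta(\sigma)=-\sum_{\lambda_i>0}(q_i(s)\cdot\psi)\,\zeta_i(\sigma)\quad(\sigma<s).
\]
This is a broken solution with jump $\psi$, and $|\zeta|\le nC_\delta^2\exp(2\delta T)$ on $[0,T]$. By \eqref{eq:var}, $\gamma\le1+M^2n^2C_\delta^4\,T\exp(4\delta T)$. Since $\delta$ is arbitrary, the result follows.\qed

\section{Proof of Theorem \ref{th:ext}}\label{app:ext}

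Choose $s_0\in I$ and a unit vector $\psi$ with $\psi^TP(s_0)\psi=\gamma-1$. Let $\zeta$ and $q$ be as in \eqref{eq:q}. If $s_0$ were within $T_0$ of an endpoint, \eqref{eq:var} would give $\gamma\le C$. So, for $\gamma_0\ge2$ large enough, Lemma \ref{lem:obs}(i) applies on both sides of $s_0$ and gives $\|\zeta\|_\infty\le C\sqrt\gamma$. Let $c_*$ be the constant in \eqref{eq:small}, and set
\[
\tau=c_*/\sqrt\gamma,\qquad v=\tau H\zeta/\sqrt{\gamma-1}.
\]
Then $\|v\|_2=\tau$ and $\|v\|_\infty\le C\tau$.

Consider first the original system with data $h(x)+v$. The multiplier of $x$ is $p=-\tau q/\sqrt{\gamma-1}$, so $x$ is critical. By Theorem \ref{th:main}(b) and (c), it minimises $J$ in the tube of radius $R$, with $J(x)=\tau^2$. Moreover, $p(s_0)\cdot\psi\le-c_*/\sqrt2$. By \eqref{eq:adj}, $\|p\|_\infty\le C$, and hence $\|\dot p\|_\infty\le C$. There is therefore $\delta\in(0,\min(1,T_0))$, depending only on $(M,T_0,\mu)$, such that $p\cdot\psi\le-c_*/2$ on $S=[s_0,s_0+\delta]$. Define
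\[
u_1(s)=-\sign(s-s_0),\qquad u_2=B\,\mathbf 1_S\,\psi,\qquad B=\frac{2\exp(2)}{c_*\delta}.
\]

The linearisation of \eqref{eq:ext} along $(0,x)$ is block diagonal. The Grammian of the new block on an interval of length $T_0$ is at least $T_0\exp(-2T_0)$. At each time, its past or its future Grammian is at most $1/2$, and so is its parallel sum. This proves (a).

For (b), take the data $(0,h(x)+v)$. The trajectories of \eqref{eq:ext} have $\theta(s)=\alpha\exp(-|s-s_0|)$, and their cost is $\|\theta\|_2^2+J(z)$. Let $z(a)=x(a)$ and $\alpha\to0$, so that $z-x=O(\alpha^2)$. By \eqref{eq:lag} with $g=\theta^2u_2$,
\[
\|\theta\|_2^2+J(z)-J(x)\le\alpha^2\big(1-Bc_*\delta\exp(-2)\big)+O(\alpha^4)=-\alpha^2+O(\alpha^4).
\]
Now minimise the cost over the compact set of trajectories with $|\alpha|\le1$ and $\|z-x\|_\infty\le R$. The minimum is less than $J(x)$, so a minimiser has $\alpha\ne0$. Replacing $\alpha$ by $-\alpha$ gives a second minimiser.

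Their cost is less than $\tau^2$, so $|\alpha|\le C\tau$ and $\|h(z)-h(x)\|_2\le2\tau$. Lemma \ref{lem:obs}(ii), with $g=\theta^2u_2$, then gives $\|z-x\|_\infty\le C\tau$. For large $\gamma_0$ both minimisers are interior points of the compact set, and hence local solutions.\qed

\section{Proof of Proposition \ref{prop:planar}}\label{app:planar}

\emph{The input.} Shift time so that the window is $[-T/2,T/2]$. Set $\lambda=\min(\Gamma,T/8)\ge1$ and $m=\sqrt{\Gamma/\lambda}\ge1$, so that $2\lambda+\log m\le T/2$. Let $g$ be the even continuous function that, for $s\ge0$, successively
\begin{itemize}
\item equals $1$ on $[0,\lambda]$;
\item grows at exponential rate $1$ until it reaches $m$;
\item equals $m$ on an interval $\Pi$ of length $\lambda$;
\item decays at exponential rate $1$.
\end{itemize}
Take $u_1=-\sign s$ and $u_2=\dot g/g$.

\emph{The value of $\gamma$.} The matrix $P$ is diagonal. Each entry is at most the smaller of the corresponding past and future Grammians, and the first entry is at most $1/2$. For the second, by symmetry we consider $s\ge0$. Up to the end of $\Pi$ we have $g(s)\ge1$, so the future Grammian is at most $\int_0^\infty g^2\le\lambda+m^2+m^2\lambda\le3\Gamma$. After $\Pi$ it is at most $1/2$. At $s=0$ the two Grammians are equal and at least $m^2\lambda=\Gamma$, so the entry is at least $\Gamma/2$. Thus $\Gamma/2\le\gamma\le4\Gamma$. It follows that $\ell\le8\lambda$ and
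\begin{equation}\label{eq:ml}
\gamma\ell\le32\,m^2\lambda^2 .
\end{equation}

\emph{The cost.} The trajectories of \eqref{eq:planar} are
\[
z_1=\alpha\exp(-|s|),\qquad z_2=\alpha'g+\alpha^2o,\qquad o(s)=g(s)\int_0^s\frac{\exp(-2|\sigma|)}{g(\sigma)}\,\dd\sigma .
\]
The function $o$ is odd, nonnegative for $s\ge0$, and at least $m/3$ on $\Pi$. Consider data $y=(0,\nu V)$, where $V$ is odd, nonnegative for $s\geq 0$, and positive on $\Pi$. Since $g$ is orthogonal to odd functions,
\[
J=\nu^2\|V\|_2^2+\alpha'^2\|g\|_2^2+\alpha^2\big(a_0-2\nu\langle o,V\rangle\big)+\alpha^4\|o\|_2^2,
\]
where $a_0=\|\exp(-|\cdot|)\|_2^2\le1$. For
\[
\nu>\nu_0:=\frac{a_0}{2\langle o,V\rangle},
\]
there are exactly two global solutions. They have $\alpha'=0$ and opposite nonzero values of $\alpha$, and they tend uniformly to $0$ as $\nu\downarrow\nu_0$. Furthermore,
\[
\nu_0\le\frac{3}{4m\lambda\min_\Pi V}.
\]

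For (a), take $\xt=0$, $V=\sign s$ and $v=(0,\nu V)$. Then $\nu_0\le3/(4m\lambda)$.

For (b), take $V(s)=g(s)\int_0^s\dd\sigma/g(\sigma)$. Since $\dot V=u_2V+1$, the path $\xt=(0,\nu V)$ has defect $w=(0,\nu)$, and its noise-free output is $y$. We have $V\ge m\lambda$ on $\Pi$, so $\nu_0\le3/(4m^2\lambda^2)$. Also $|V|\le m(\lambda+1)+\lambda\le3m\lambda$ on the whole window, so $\|\xt\|_\infty\le3m\lambda\nu$.

In both cases, taking $\nu$ slightly larger than $\nu_0$ and using \eqref{eq:ml} completes the proof.\qed

\begin{thebibliography}{99}\small
\bibitem{AD} W.~N. Anderson and R.~J. Duffin, \emph{Series and parallel addition of matrices}, J. Math. Anal. Appl., 26 (1969), pp.~576--594.
\bibitem{BP} L.~Barreira and Ya.~B. Pesin, \emph{Lyapunov Exponents and Smooth Ergodic Theory}, American Mathematical Society, 2002.
\bibitem{CAPT} D.~Cifuentes, S.~Agarwal, P.~A. Parrilo and R.~R. Thomas, \emph{On the local stability of semidefinite relaxations}, arXiv:1710.04287.
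\bibitem{Cox} G.~Cox, \emph{Large-time uniqueness in a data assimilation problem for Burgers' equation}, arXiv:1207.4782.
\bibitem{FaS} J.~D. Farmer and J.~J. Sidorowich, \emph{Optimal shadowing and noise reduction}, Physica D, 47 (1991), pp.~373--392.
\bibitem{FS} E.~Flayac and I.~Shames, \emph{Non-uniform observability for Moving Horizon Estimation and stability with respect to additive perturbation}, arXiv:2104.12328.
\bibitem{FP} D.~C. Fraser and J.~E. Potter, \emph{The optimum linear smoother as a combination of two optimum linear filters}, IEEE Trans. Automat. Control, 14 (1969), pp.~387--390.
\bibitem{PT} S.~Yu. Pilyugin and S.~Tikhomirov, \emph{Lipschitz shadowing implies structural stability}, Nonlinearity, 23 (2010); arXiv:1010.3688.
\bibitem{PVT} C.~Pires, R.~Vautard and O.~Talagrand, \emph{On extending the limits of variational assimilation in nonlinear chaotic systems}, Tellus A, 48 (1996), pp.~96--121.
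\bibitem{Pliss} V.~A. Pliss, \emph{Bounded solutions of nonhomogeneous linear systems of differential equations}, in Problems of Asymptotic Theory of Nonlinear Oscillations, Kiev, 1977, pp.~168--173.
\bibitem{RJ} D.~Ridout and K.~Judd, \emph{Convergence properties of gradient descent noise reduction}, Physica D, 165 (2002).
\bibitem{SGM} J.~D. Schiller, L.~Gr\"une and M.~A. M\"uller, \emph{Performance guarantees for optimization-based state estimation using turnpike properties}, arXiv:2501.18385.
\bibitem{SZ} S.~Shin and V.~M. Zavala, \emph{Controllability and observability imply exponential decay of sensitivity in dynamic optimization}, arXiv:2101.06350.
\bibitem{Tik} S.~Tikhomirov, \emph{H\"older shadowing on finite intervals}, arXiv:1106.4053.
\bibitem{Wang} Q.~Wang, \emph{Convergence of the least squares shadowing method for computing derivative of ergodic averages}, arXiv:1304.3635.
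\end{thebibliography}

\end{document}
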